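\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}

\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Hb}{\mathcal H^b}
\newcommand{\eps}{\varepsilon}
\newcommand{\cst}{\mathrm{cst}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\V}{$(\mathcal V)$}

\title[Maximal packings of arbitrary radius]{Gumbel Convergence for Maximal Packings of Arbitrary Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider $n$ i.i.d.\ points with compact support $\M\subset\R^d$, and assume that balls of radius $r$ centered in $\M$ have probability $ar^b(1+o(1/\ln(1/r)))$, uniformly. We prove a Gumbel law for the largest distance from the centers of a maximal $\eps_n$-packing of $\M$ to the sample, for \emph{every} sequence $\eps_n\to0$. Louhichi (2026) treated one particular radius, under a polynomial error bound and an assumption on packing numbers. We remove the latter assumption and show that our logarithmic error bound is sharp.

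The centering is given by the expected number of cells of a Poisson hyperplane tessellation that meet the packing. It undergoes a transition when $\eps_n$ is of order $n^{-1/b}(\ln n)^{1/b-1}$. For asymptotically densest packings we compute the transition in dimensions $1$, $2$, $8$ and $24$, and prove that in dimension $3$ it depends on the packing. If the support is also a $C^1$ submanifold, the packing may be replaced by any infinite subset. The circle, the sphere, the torus and a singular support serve as examples.
\end{abstract}

\maketitle

\noindent{\small{\bf 2020 Mathematics Subject Classification:} 60D05, 60G70, 60F05, 62G15, 52C17, 28A75.}

\section{Introduction}

How far can a point of a given set lie from a random sample? This question underlies random covering problems \cite{Janson,Penrose,RS} and the construction of confidence sets in topological data analysis \cite{Fasy}. The set is often replaced by a finite skeleton, and we study the effect of this replacement on the limit law.

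We first fix the vocabulary. An \emph{$\eps$-packing} of a bounded set $\mathbb K\subset\R^d$ is a subset whose points, called centers, are at mutual distances larger than $2\eps$. It is \emph{maximal} if no point of $\mathbb K$ can be added to it. Thus the maximal $0$-packing is $\mathbb K$ itself. The largest cardinality of an $\eps$-packing is $P(\mathbb K,\eps)$. For an i.i.d.\ sample $\mathbb X_n=\{X_1,\dots,X_n\}$ with compact support $\M$, and for $C\subset\M$, put
\[
D_n(C)=\sup_{c\in C}\min_{1\le i\le n}\|X_i-c\|.
\]
In particular $D_n(\M)$ is the Hausdorff distance $d_H(\mathbb X_n,\M)$.

Our starting point is Theorem 3.4 of Louhichi \cite{Lou}. It assumes that $\PP(X_1\in B(x,r))=ar^b+O(r^{b+\alpha})$ uniformly in $x\in\M$, for some $\alpha>0$, and that
\begin{equation}\tag{$\mathcal P$}
P(\M,\eps)\sim c(\M)\,\eps^{-b}\qquad(\eps\to0).
\end{equation}
(One version of \cite{Lou} states $(\mathcal P)$ for a ratio of logarithms. That form does not determine $c(\M)$; the form above is the one the proof needs.) Set
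\begin{equation}\label{alpha}
\begin{aligned}
\alpha_n&=\frac{(\ln n)^{1/b-1}}{b\,(an)^{1/b}},\\
\beta_n&=\Big(\frac{\ln n}{an}\Big)^{1/b}+\alpha_n\big(\ln(a\,c(\M))-\ln\ln n\big).
\end{aligned}
\end{equation}
The conclusion is that $\PP(D_n(C_n)\le\alpha_nu+\beta_n)\to\exp(-e^{-u})$ when $C_n$ is an $(\alpha_nu+\beta_n)$-packing of largest cardinality. The packing radius equals the covering radius, so that the relevant balls are disjoint and the packing changes with $u$.

At the other extreme, Janson \cite{Janson} obtained a Gumbel law for the covering of a whole compact Riemannian manifold. Penrose \cite{Penrose} treated domains with boundary. Penrose and Yang \cite{PY} treated $C^2$ manifolds with boundary, and their Proposition 2.11 also gives the law for target sets of positive volume with negligible boundary. In \cite{HPY} the target is a second uniform sample, of size proportional to $n$. For nonsmooth supports, \cite{RS} gives the order of magnitude of the Hausdorff distance.

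The centerings in \cite{Lou} and \cite{Janson} differ, and none of these results describes the packings that lie between the two. We do so here, under a single assumption \V\ on the probability of small balls.

\begin{itemize}
\item Theorem \ref{main} is a Gumbel law for $D_n(C_n)$, for any maximal packings $C_n$ of any radii $\eps_n\to0$. No smoothness is assumed.
\item Assumption $(\mathcal P)$ becomes a consequence (Lemma \ref{packing}), and the error term in \V\ cannot be weakened from $o$ to $O$ (Proposition \ref{sharp}).
\item The centering by the number of centers, as in \cite{Lou}, is correct exactly when $\eps_n/\alpha_n\to\infty$. Janson's centering is correct exactly when $\eps_n/\alpha_n\to0$. We analyse the transition in every dimension in which the sphere packing problem is solved (Theorem \ref{regimes}).
\item On $C^1$ submanifolds satisfying \V, the target set is arbitrary (Theorem \ref{targets}).
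\end{itemize}

Several ideas come from elsewhere. Hall \cite{Hall} showed that the holes of a dense Boolean model resemble cells of a Poisson hyperplane tessellation; see also \cite{CMP}. Counting clumps of uncovered points follows Aldous \cite{Aldous}, and we justify it by the Chen--Stein method \cite{AGG}. The division into sparse, critical and dense regimes parallels Piterbarg's theorem on discretized Gaussian processes \cite{Pit}. The main difficulty is that we must control $\M$ inside shells of relative width $1/\ln n$, while \V\ only provides tangent planes almost everywhere, with no rate. An averaging argument over the centers overcomes this (Lemma \ref{select}).

Section \ref{notation} introduces the assumption and the centering. Section \ref{results} states the results, Section \ref{examples} works out examples, and Section \ref{proofs} contains the proofs.

Balls $B(x,r)$ are closed and Euclidean. We write $\cst$ for a positive constant whose value may change, and $x_n\asymp y_n$ if $x_n/y_n$ stays between two such constants. The symbol $\Rightarrow$ denotes convergence in law, and $\mathcal G$ has distribution function $\exp(-e^{-u})$.

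\section{Notation and assumptions}\label{notation}

Let $\mu$ be the law of $X_1$ and $\M$ its compact support. Unless otherwise stated, we assume the following.

\begin{enumerate}
\item[\V] There are $a,b>0$ such that, as $r\to0$,
\[
\sup_{x\in\M}\left|\frac{\mu(B(x,r))}{ar^b}-1\right|=o\Big(\frac1{\ln(1/r)}\Big).
\]
\end{enumerate}
This is weaker than Definition 2.3 of \cite{Lou}. It holds for the uniform law on a compact $C^{1,\gamma}$ submanifold without boundary, where the relative error is $O(r^{2\gamma})$. Comparing masses shows that a maximal $\eps$-packing of $\M$ has $\asymp\eps^{-b}$ centers.

Write $\omega_b$ for the volume of the unit ball of $\R^b$, $\Hb$ for Hausdorff measure, and $f=a/\omega_b$. The theorems of Marstrand \cite{Mar} and Preiss \cite{Preiss} say that a measure whose $b$-density exists and is positive and finite almost everywhere is $b$-rectifiable, with $b$ an integer. Combined with the basic properties of rectifiable sets \cite[Chapters 14--17]{Mat}, they give the following.

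\begin{theorem}[Marstrand, Preiss]\label{MP}
Under \V, $b$ is an integer and $\mu=f\Hb|_\M$. For every $\eta>0$, $\mu$-almost all of $\M$ is covered by countably many rotated graphs of $\eta$-Lipschitz $C^1$ maps $\R^b\to\R^{d-b}$. For $\mu$-almost every $x$, there is a $b$-dimensional linear subspace $T_x$ such that
\begin{equation}\label{flat}
s^{-b}\mu(x+s\,\cdot\,)\longrightarrow f\Hb|_{T_x}\quad\text{vaguely as }s\to0.
\end{equation}
At almost every point of $\M$ on such a graph, $T_x$ is the tangent space of the graph.
\end{theorem}

Let $\delta_b$ be the optimal density of sphere packings in $\R^b$. The next lemma is a variant of \cite[Theorem 2.2]{BHS}, which assumes a condition on Minkowski content. We give a direct proof because both halves of it are used again.

\begin{lem}\label{packing}
Assumption \V\ implies $(\mathcal P)$, with $c(\M)=\delta_b/a$.
\end{lem}

A sequence of maximal $\eps_n$-packings $C_n$ of $\M$ is called \emph{optimal} if $\#C_n\sim P(\M,\eps_n)$.

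We turn to the centering; see \cite{SW} for background. For a nonempty compact set $F\subset\R^d$, put
\[
w(F)=\kappa\,V_1(\operatorname{conv}F),\qquad \kappa=\frac{\omega_{b-1}}{b\,\omega_b},\qquad\kappa'=w(B(0,1)).
\]
Here $V_1$ is the first intrinsic volume, which is the length for a segment and half the perimeter for a planar convex set. The functional $w$ is continuous, monotone, invariant under isometries and additive under Minkowski sums. If $F$ lies in a $b$-dimensional subspace $T$, then
\begin{equation}\label{width}
w(F)=\int h_F(v)\,\sigma_T(dv),\qquad h_F(v)=\max_{p\in F}\langle p,v\rangle,
\end{equation}
where $\sigma_T$ is the uniform probability on the unit sphere of $T$.

Let $\Phi$ be the stationary isotropic Poisson process of hyperplanes in $\R^d$ for which the mean number of hyperplanes meeting a convex set $F$ is $w(F)$. It cuts $\R^d$ into bounded open convex cells. Let $Z$ be the cell containing the origin.

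\begin{defi}
For $C\subset\R^d$ bounded and nonempty, and $\ell>0$, the \emph{effective size} $N_\ell(C)$ is the expected number of cells of $\ell\Phi$ that meet $C$.
\end{defi}

As the cells are open, $N_\ell(C)$ is the supremum of $N_\ell$ over the finite subsets of $C$. For $c\in C$ put $\theta_\ell(C,c)=\E\big[1/\#(C\cap(c+\ell Z))\big]$. A finite set $F$ lies in a single cell with probability $e^{-w(F)/\ell}$. Hence, for finite $C$, inclusion--exclusion gives the explicit formulas
\begin{align}
N_\ell(C)&=\sum_{\emptyset\ne F\subset C}(-1)^{\#F-1}e^{-w(F)/\ell}=\sum_{c\in C}\theta_\ell(C,c),\label{IE}\\
\theta_\ell(C,c)&=\sum_{c\in F\subset C}\frac{(-1)^{\#F-1}}{\#F}\,e^{-w(F)/\ell}.\label{IE2}
\end{align}

\begin{lem}\label{size}
{\rm(i)} If each point of $A$ is within distance $s$ of a point of $C$, then $N_\ell(A)\le e^{\kappa's/\ell}N_\ell(C)$.

{\rm(ii)} If $C$ is an $\eps$-packing with $\eps\ge\tau\ell>0$, and $c\in C$, then
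\begin{equation}\label{tail}
\E\,\#\big(C\cap(c+\ell Z)\setminus B(c,K\ell)\big)\le\int_K^\infty(1+t/\tau)^d\kappa e^{-\kappa t}\,dt.
\end{equation}
Let $\varphi(\tau)$ be this integral for $K=2\tau$, so that $\varphi(\tau)\to0$ as $\tau\to\infty$. Then $\#C/(1+\varphi(\tau))\le N_\ell(C)\le\#C$.

{\rm(iii)} $N_\ell(C)\asymp P(C,\ell)$, uniformly in $C$ and $\ell$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{size}.}
(i) We may take $A$ finite. By inclusion--exclusion and additivity of $w$, the expected number of cells containing a ball $B(z,s)$ with $z\in A$ is
\begin{equation}\label{inner}
\sum_{\emptyset\ne F\subset A}(-1)^{\#F-1}e^{-w(F+B(0,s))/\ell}=e^{-\kappa's/\ell}N_\ell(A).
\end{equation}
Each of these cells meets $C$.

(ii) We have $\PP(z\in c+\ell Z)=e^{-\kappa\|z-c\|/\ell}$, and a volume comparison gives
\begin{equation}\label{count}
\#(C\cap B(x,s))\le(1+s/\eps)^d\qquad(x\in\R^d).
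\end{equation}
This yields \eqref{tail}. Jensen's inequality then gives $\theta_\ell(C,c)\ge1/(1+\varphi(\tau))$.

(iii) Apply (i) and (ii) to an $\ell$-packing of $C$ of largest cardinality.\hfill$\square$

\section{Results}\label{results}

Two preliminary results lead to the main theorem. Both concern sequences $r_n$ and $\ell_n$ such that
\begin{equation}\label{scales}
\lambda_n:=nar_n^b\to\infty,\qquad\lambda_n=O(\ln n),\qquad\ell_n\sim\frac{r_n}{b\lambda_n},
\end{equation}
and sets $C_n\subset\M$ such that
\begin{equation}\label{rho}
N_{\ell_n}(C_n)\,e^{-\lambda_n}\longrightarrow\rho\in(0,\infty).
\end{equation}
Here $\ell_n$ is the typical diameter of a hole left by the balls $B(X_i,r_n)$. Submanifolds are understood to have no boundary.

\begin{lem}\label{key}
Assume \eqref{scales} and \eqref{rho}. Suppose that $C_n$ is an $\eps_n$-packing with $\liminf\eps_n/\ell_n>0$, and that either $\liminf\eps_n^b\,\#C_n>0$ or $\M$ is a $C^1$ submanifold. Then $\PP(D_n(C_n)\le r_n)\to e^{-\rho}$.
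\end{lem}

The separation condition can then be removed.

\begin{pro}\label{general}
Assume \eqref{scales} and \eqref{rho}. Suppose that either $C_n$ is a maximal $\eps_n$-packing of $\M$ with $0\le\eps_n\to0$, or $\M$ is a $C^1$ submanifold and $C_n$ is arbitrary. Then $\PP(D_n(C_n)\le r_n)\to e^{-\rho}$.
\end{pro}

Here is our main theorem.

\begin{theorem}\label{main}
Assume \V. Let $0\le\eps_n\to0$, let $C_n$ be any maximal $\eps_n$-packing of $\M$, and put $N_n=N_{\alpha_n}(C_n)$, with $\alpha_n$ as in \eqref{alpha}. Then
\[
na\,D_n(C_n)^b-\ln N_n\ \Rightarrow\ \mathcal G.
\]
\end{theorem}

To evaluate $N_n$, let $\Lambda_1,\Lambda_2,\Lambda_8,\Lambda_{24}$ be the integer, hexagonal, $E_8$ and Leech lattices. Let $\Lambda_{\rm fcc}$ and $\Lambda_{\rm hcp}$ be the face-centered cubic and hexagonal close packings. All are scaled to have minimal distance $2$ and contain the origin. We view them in $\R^b\subset\R^d$ and put
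\[
\Theta(\Lambda,\tau)=\E\Big[\frac1{\#(\tau\Lambda\cap Z)}\Big],\qquad
\gamma_b=\omega_b^2\Big(\frac{\omega_{b-1}}{2\omega_b}\Big)^b.
\]
Thus $\gamma_1=\gamma_2=1$ and $\gamma_3=3\pi^2/32$.

\begin{theorem}\label{regimes}
In the setting of Theorem \ref{main}, let $\eps_n/\alpha_n\to\tau\in[0,\infty]$.
\begin{enumerate}
\item[(i)] $N_n\sim\#C_n$ if and only if $\tau=\infty$.
\item[(ii)] $N_n\sim\gamma_b\,n(\ln n)^{b-1}$ if and only if $\tau=0$.
\item[(iii)] If $0<\tau<\infty$ and $b\in\{1,2,8,24\}$, then every optimal sequence satisfies
\[
N_n\sim\Theta(\Lambda_b,\tau)\,\frac{\delta_b}{a\eps_n^b}.
\]
\item[(iv)] If $0<\tau<\infty$ and $b=3$, then for each $\Lambda\in\{\Lambda_{\rm fcc},\Lambda_{\rm hcp}\}$ some optimal sequence satisfies $N_n\sim\Theta(\Lambda,\tau)\,\delta_3/(a\eps_n^3)$. Moreover $\Theta(\Lambda_{\rm fcc},\tau)>\Theta(\Lambda_{\rm hcp},\tau)$ for all large $\tau$.
\end{enumerate}
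\end{theorem}

By (iv), the centering cannot in general be a function of the radius and the cardinality of the packing alone.

\begin{coro}\label{cor}
{\rm(i)} Define $\beta_n$ by \eqref{alpha} with $c(\M)=\delta_b/a$. For every optimal sequence with $\eps_n\sim\beta_n$,
\[
\frac{D_n(C_n)-\beta_n}{\alpha_n}\Rightarrow\mathcal G.
\]
{\rm(ii)} For maximal $\eps_n$-packings with $\eps_n\to0$, the ratio
\[
\big(d_H(\mathbb X_n,\M)-D_n(C_n)\big)/\alpha_n
\]
tends to $0$ in probability if and only if $\eps_n/\alpha_n\to0$.
\end{coro}

Part (i), with $\eps_n=\alpha_nu+\beta_n$, contains Theorem 3.4 of \cite{Lou}. Also, Theorems \ref{main} and \ref{regimes}(ii) show that the balls of radius
\[
\Big(\frac{\ln(\gamma_bn(\ln n)^{b-1})+u}{an}\Big)^{1/b}\sim\beta_n
\]
around the sample cover $\M$ with limiting probability $\exp(-e^{-u})$. The confidence set of \cite{Lou} needs a radius asymptotically three times larger. For smooth manifolds, this endpoint of our results is already known \cite{Janson,PY}.

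Theorem \ref{MP} rules out the supports of non-integer dimension envisaged in \cite{Lou}. Fractal \emph{targets}, however, are allowed.

\begin{theorem}\label{targets}
Assume \V\ and that $\M$ is a $C^1$ submanifold. Let $C_n\subset\M$ be any sets with $L_n:=\ln P(C_n,n^{-1/b})\to\infty$, for instance one fixed infinite set. With $\ell_n=L_n^{1/b-1}/(b(an)^{1/b})$,
\[
na\,D_n(C_n)^b-\ln N_{\ell_n}(C_n)\Rightarrow\mathcal G.
\]
\end{theorem}

\noindent{\bf Remark.} For $0<\tau<\infty$, we do not decide whether $N_n/\#C_n$ converges when $b\notin\{1,2,8,24\}$ and $C_n$ has exactly the largest cardinality. Theorem \ref{main} holds either way.

\section{Examples}\label{examples}

We first show that \V\ is at the limit of what can be allowed.

\begin{pro}\label{sharp}
There is a simple closed $C^1$ curve in $\R^2$ whose uniform law satisfies \V\ with $O$ in place of $o$, and for which the conclusion of Theorem \ref{main} fails.
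\end{pro}

The proof is in Subsection \ref{proofsharp}. In the first two examples below, $C_n$ is optimal and $\eps_n/\alpha_n\to\tau\in(0,\infty)$.

\subsection{The unit circle}
Here $b=1$, $a=1/\pi$, $\kappa=1/2$ and $\alpha_n=\pi/n$. Two consecutive points of $\tau\Lambda_1$ lie in different cells with probability $1-e^{-\tau}$, so $\Theta(\Lambda_1,\tau)=1-e^{-\tau}$. Therefore
\[
\frac n\pi D_n(C_n)-\ln n-\ln\frac{1-e^{-\tau}}\tau\Rightarrow\mathcal G.
\]

\subsection{The sphere and the torus}
Here $b=2$, $\kappa=1/\pi$ and $\delta_2=\pi/\sqrt{12}$. For the unit sphere, $a=1/4$ and $c(\M)=2\pi/\sqrt3$. For the torus with radii $R>r$, $a=1/(4\pi Rr)$ and $c(\M)=2\pi^2Rr/\sqrt3$. In both cases
\[
naD_n(C_n)^2-\ln n-\ln\ln n-\ln\frac{2\pi\,\Theta(\Lambda_2,\tau)}{\sqrt3\,\tau^2}\Rightarrow\mathcal G.
\]
Put $q=e^{-2\tau/\pi}$. Then
\begin{align*}
\Theta(\Lambda_2,\tau)&=1-\frac12\sum_vq^{\|v\|}
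+\sum_{(v,v')}\Big(\frac{q^{(\|v\|+\|v'\|+\|v-v'\|)/2}}6-\frac{q^{\|v\|+\|v'\|}}8\Big)\\
&=1-3q+2q^{3/2}-3q^{\sqrt3}+6q^{1+\sqrt3/2}-3q^2+O(q^{\sqrt7}),
\end{align*}
where $v$ runs over the primitive vectors, and $(v,v')$ over the ordered bases, of $\frac12\Lambda_2$.

To see this, apply \eqref{IE} to the lattice points in a large disc, and group the sets $F$ by convex hull, as in \cite{EJ}. The signs cancel unless the hull has no lattice point besides its vertices. Such a hull is a point, a primitive segment, or a triangle or parallelogram spanned by a basis. Each translation class of the last three types arises $2$, $6$ and $8$ times respectively in the sums. Dividing by the number of points and enlarging the disc gives the formula.

\subsection{A singular support}
Let
\[
\M=\{x\in\R^5:\ \|x\|=1,\ x_4^2=x_1^2+x_2^2+x_3^2\},
\]
with normalized measure $\mathcal H^3$. This set has two conical points and is not a manifold. Suppose $x\in\M$ is at distance $s$ from the nearer one. If $r\le s^2$, the curvature near $x$ is $O(1/s)$, so the relative error in \V\ is $O(r^2/s^2)=O(r)$. If $r>s^2$, deleting the last coordinate maps $\M\cap B(x,2r)$, with distortion $1+O(r)$, onto part of the cone $x_4^2=x_1^2+x_2^2+x_3^2$. On this cone all balls have measure exactly $\omega_3r^3$ \cite{KP}. So \V\ holds with $b=3$, and Theorems \ref{main} and \ref{regimes} apply.

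\section{Proofs}\label{proofs}

We often drop the index $n$. To prove a convergence, it suffices to prove it along a subsequence of any given subsequence, and we use this freely.

Call $x$ \emph{flat} if \eqref{flat} holds. At a flat point,
\begin{equation}\label{tangent}
\dist(z-x,T_x)=o(\|z-x\|)\qquad(z\to x,\ z\in\M).
\end{equation}
Otherwise \V\ would put a mass of order $\|z-x\|^b$ at a distance of order $\|z-x\|$ from $x+T_x$, contradicting \eqref{flat}.

\subsection{Proof of Lemma \ref{packing}}\label{proofpacking}
Let $Q(K)\sim\delta_bK^b$ be the largest number of points at mutual distances at least $2$ in a ball of radius $K$ of $\R^b$. If $C$ is an $\eps$-packing, then
\begin{equation}\label{average}
\sum_{c\in C}\mu(B(c,K\eps))=\int\#(C\cap B(x,K\eps))\,\mu(dx).
\end{equation}
The integrand is bounded, by \eqref{count}. At a flat point its upper limit as $\eps\to0$ is at most $Q(K)$, by \eqref{tangent}. Hence $\limsup aK^b\eps^bP(\M,\eps)\le Q(K)$. Letting $K\to\infty$ gives the upper bound.

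For the lower bound, fix $\eta>0$. Theorem \ref{MP} provides finitely many disjoint compact sets $G_i\subset\M$ of total mass at least $1-\eta$, compact sets $E_i\subset\R^b$, and bijections $\Gamma_i:E_i\to G_i$ with
\[
\|p-p'\|\le\|\Gamma_i(p)-\Gamma_i(p')\|\le(1+\eta)\|p-p'\|.
\]
Let $\Lambda$ be the set of centers of a periodic packing of unit balls, of density $\delta$. Let $Y$ be a uniformly random translate of $(1+\eta)\eps\Lambda$. For small $\eps$,
\begin{equation}\label{construct}
C'=\bigcup_i\Gamma_i(E_i\cap Y)
\end{equation}
is an $\eps$-packing, and
\[
\E\#C'=\frac{\delta\sum_i\Hb(E_i)}{\omega_b(1+\eta)^b\eps^b}\ge\frac{1-\eta}{(1+\eta)^{2b}}\,\frac\delta{a\eps^b}.
\]
Periodic packings come arbitrarily close to the density $\delta_b$, so the lemma follows.\hfill$\square$

\subsection{Proof of Lemma \ref{key}}
We begin with the geometry. Fix any sequences $0<\eps_n\le r_n\to0$. For $x\in\M$, write the points outside $B(x,r_n)$ as
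\[
y=x+(r_n+t\eps_n)v,\qquad(v,t)\in\Omega:=\mathbb S^{d-1}\times(0,\infty).
\]
Let $\nu_{n,x}$ be the image of $\mu/(abr_n^{b-1}\eps_n)$ in these coordinates, and put $\nu_T=\sigma_T\otimes dt$. A sequence $x_n\in\M$, possibly indexed by a subsequence, is \emph{regular} if there is a $b$-dimensional subspace $T$ such that:
\begin{enumerate}
\item[(R1)] $\dist(z-x_n,T)\le o(1)\max(\|z-x_n\|,\eps_n)$, uniformly in $z\in\M\cap B(x_n,2r_n)$;
\item[(R2)] $\liminf\nu_{n,x_n}(U)\ge\nu_T(U)$ for every open $U\subset\Omega$;
\item[(R3)] $\eps_n^{-b}\mu(x_n+\eps_n\,\cdot\,)\to f\Hb|_T$ vaguely.
\end{enumerate}

\begin{lem}\label{select}
Let $C_n\subset\M$ be nonempty $\eps_n$-packings. Suppose that $\liminf\eps_n^b\#C_n>0$ or that $\M$ is a $C^1$ submanifold. Let $\Delta_n:C_n\to[0,1]$ satisfy $\liminf\Delta_n(c_n)=0$ for every regular sequence $c_n\in C_n$. Then the average of $\Delta_n$ over $C_n$ tends to $0$.
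\end{lem}

\subsubsection{Proof of Lemma \ref{select}}
If not, there is $\eta>0$ such that, along a subsequence, $E_n=\{c\in C_n:\Delta_n(c)>\eta\}$ has at least $\eta\#C_n$ points. We obtain a contradiction by finding a regular sequence $c_n\in E_n$.

\smallskip\noindent\emph{Shells on a submanifold.}
Let $S$ be a $b$-dimensional $C^1$ submanifold that is closed in $\R^d$. Define $\nu^S_{n,x}$ like $\nu_{n,x}$, with $f\Hb|_S$ in place of $\mu$. Fix $L>0$. The following estimates are uniform for $x$ in a compact part of $S$.

The set $S\cap B(x,(1+L)r_n)$ is part of a graph $\{x+p+g(p):p\in T_xS\}$, with $g(0)=0$ and $\|Dg\|=o(1)$. Write $p=sv$ with $\|v\|=1$. The function $s\mapsto\|p+g(p)\|$ equals $s(1+o(1))$ and has derivative $1+o(1)$. The direction of $p+g(p)$ is $v+o(1)$. The measure $f\Hb|_S$ becomes $(1+o(1))abs^{b-1}\,ds\,\sigma_{T_xS}(dv)$. Change variables from $s$ to $t$. We find that, on $\{t\le L\}$, the measure $\nu^S_{n,x}$ is the image of
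\[
(1+o(1))(1+t\eps_n/r_n)^{b-1}\,\nu_{T_xS}(dv,dt)
\]
under a map that moves points by $o(1)$. Consequently
\begin{equation}\label{shell}
\nu^S_{n,x}(\{t\le L\})\le\cst,
\end{equation}
and $\nu^S_{n,x_n}$ satisfies (R2) whenever $T_{x_n}S\to T$.

If $\M$ is a $C^1$ submanifold, take $S=\M$. Any sequence along which the tangent spaces converge is then regular, and we are done.

\smallskip\noindent\emph{Shells around typical points.}
In the general case, let $U\subset\Omega$ be open and relatively compact, say $U\subset\{t\le L\}$. We claim that
\begin{equation}\label{inmeasure}
\big(\nu_{T_x}(U)-\nu_{n,x}(U)\big)^+\to0\quad\text{in $\mu$-measure.}
\end{equation}
It suffices to prove this on $\M\cap S$, for one of the graphs $S$ of Theorem \ref{MP}. Since $\mu\ge f\Hb|_{\M\cap S}$, we have $\nu_{n,x}(U)\ge\nu^S_{n,x}(U)-e_n(x)$, where
\[
e_n(x)=\frac{f\,\Hb\{y\in S\setminus\M:\ r_n<\|y-x\|\le r_n+L\eps_n\}}{abr_n^{b-1}\eps_n}.
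\]
The condition on $\|y-x\|$ is symmetric in $x$ and $y$. Fubini's theorem and \eqref{shell}, applied at $y$, give
\[
\int_{\M\cap S}e_n\,d\mu\le\cst\;\Hb\{y\in S:\ 0<\dist(y,\M)\le(1+L)r_n\}.
\]
These sets have finite measure and shrink to the empty set as $r_n\to0$. This proves \eqref{inmeasure}.

\smallskip\noindent\emph{Passing to the centers.}
Enumerate as $U_1,U_2,\dots$ the finite unions of a countable base of relatively compact open subsets of $\Omega$. Fix a metric for vague convergence. Call a flat point $x$ \emph{$(n,j)$-good} if:
\begin{itemize}
\item $\dist(z-x,T_x)\le\|z-x\|/j$ for all $z\in\M\cap B(x,3r_n)$;
\item $\nu_{n,x}(U_i)\ge\nu_{T_x}(U_i)-1/j$ for $i\le j$;
\item $\eps_n^{-b}\mu(x+\eps_n\,\cdot\,)$ is within $1/j$ of $f\Hb|_{T_x}$.
\end{itemize}
For fixed $j$, the mass of the good points tends to $1$, by \eqref{flat}, \eqref{tangent} and \eqref{inmeasure}. On the other hand, the disjoint balls $B(c,\eps_n/j)$, $c\in E_n$, have total mass at least $\cst\,j^{-b}$. So for some large $n=n_j$, one of them, say $B(c_n,\eps_n/j)$, contains a good point $x_n$.

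Along a subsequence with $T_{x_n}\to T$, the sequence $x_n$ is regular. Replacing $x_n$ by $c_n$ is a shift of size $o(\eps_n)$. It preserves (R1) and (R3). It changes the coordinates $(v,t)$ by $o(1)$, so it also preserves (R2).\hfill$\square$

\subsubsection{End of the proof of Lemma \ref{key}}
We may assume that $\eps_n/\ell_n\to\tau\in(0,\infty]$, and that either $\eps_n\le r_n$ for all $n$ or $\eps_n>r_n$ for all $n$.

Replace the sample by a Poisson process of intensity $n'\mu$, with $n'=n\pm n^{2/3}$. With probability tending to $1$, the sample can be squeezed between these two processes. Since coverage is monotone, it suffices to prove the limit for each of them. As $\ln(1/r)\asymp\ln n$ and $\lambda=O(\ln n)$, Assumption \V\ gives
\begin{equation}\label{mass}
n'\mu(B(x,s))=nas^b+o(1),
\end{equation}
uniformly for $x\in\M$ and $r/2\le s\le2r$. Also $n'abr^{b-1}\sim1/\ell$.

A center $c$ is \emph{uncovered} if $B(c,r)$ contains no Poisson point. This event $A_c$ has probability $e^{-\lambda+o(1)}$. Lemma \ref{size}, \eqref{rho} and \eqref{count} give
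\begin{equation}\label{twocounts}
\#C_n\le\cst\,e^\lambda,\qquad\#(C_n\cap B(c,6r))\le\cst\,\lambda^d.
\end{equation}

\smallskip\noindent\emph{Step 1: Poisson approximation.}
Order $C_n$ arbitrarily. Let $I_c$ indicate that $c$ is uncovered and that no earlier center in $B(c,2r)$ is uncovered. Put $W=\sum_cI_c$. Then $W=0$ exactly when all centers are covered.

The variable $I_c$ is determined by the process in $B(c,3r)$. It is therefore independent of the family of all $I_z$ with $\|z-c\|>6r$. Under this condition, \cite[Theorem 1]{AGG} states that
\[
|\PP(W=0)-e^{-\E W}|\le\sum_{\|c-z\|\le6r}\E I_c\,\E I_z+\sum_{0<\|c-z\|\le6r}\E[I_cI_z].
\]
If $0<\|c-z\|\le2r$, then $I_cI_z=0$. If $\|c-z\|>2r$, then $A_c$ and $A_z$ are independent. By \eqref{twocounts}, the right side is $O(\lambda^de^{-\lambda})=o(1)$. It remains to show that $\E W\to\rho$.

Let $H_c$ be the set of uncovered centers in $B(c,2r)$, conditionally on $A_c$. Under this conditioning, the process outside $B(c,r)$ is unchanged. Let $H'_c=C_n\cap(c+\ell Z)$, and let $\Delta_n(c)$ be the total variation distance between the laws of $H_c$ and $H_c'$. Every cell that meets $C_n$ contains exactly one first center, so
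\[
\sum_c\PP(c\text{ is first in }H'_c)=N_\ell(C_n).
\]
Since $\E I_c=\PP(A_c)\,\PP(c\text{ is first in }H_c)$, we get
\[
\E W=e^{-\lambda+o(1)}\Big(N_\ell(C_n)+O\Big(\sum_c\Delta_n(c)\Big)\Big).
\]
Thus it suffices to show that the average of $\Delta_n$ tends to $0$.

If $\eps>r$, then $H_c=\{c\}$ and $\Delta_n(c)\le\varphi(\eps/\ell)\to0$. Assume from now on that $\eps\le r$. By Lemma \ref{select}, we need only prove $\Delta_n(c)\to0$ along a regular sequence $c=c_n$, with subspace $T$.

\smallskip\noindent\emph{Step 2: clumps have diameter of order $\ell$.}
We show that
\begin{equation}\label{tight}
\lim_{K\to\infty}\limsup_n\PP\big(H_c\not\subset B(c,K\ell)\big)=0.
\end{equation}
The same statement for $H_c'$ follows from \eqref{tail}.

If $3r/2<\|z-c\|\le2r$, then $B(z,r/2)$ is disjoint from $B(c,r)$. By \eqref{mass} and \eqref{twocounts}, the probability that $H_c$ contains such a center is $O(\lambda^de^{-\lambda/2^b})=o(1)$.

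For the nearer centers, put $s_0=\max(K\ell,2\eps)$. Cover the unit sphere of $T$ by finitely many caps
\[
O_i=\{v\in\mathbb S^{d-1}:\langle v,e_i\rangle>0.99\},
\]
with unit vectors $e_i\in T$. Consider the Poisson points $y=c+(r+\xi)v$ with $v\in O_i$ and $0<\xi<s_0/10$. By (R2), their mean number has lower limit at least $K\sigma_T(O_i)/10$; it tends to infinity if $\tau=\infty$. So there is such a point for every $i$, except on an event whose probability has upper limit $O(e^{-\cst K})$.

Suppose that these points exist. Let $z=c+se$ be a center, with $\|e\|=1$ and $K\ell<s\le3r/2$. Then $s>s_0$, and by (R1) the vector $e$ is within $o(1)$ of $T$. As $2\arccos0.99<\arccos0.9$, one of the points above has $\langle v,e\rangle\ge0.9$ when $n$ is large. Since $\xi\le s/10\le r$,
\begin{align*}
\|y-z\|^2&\le(r+\xi)^2-1.8\,s(r+\xi)+s^2\\
&\le r^2+3r\xi-1.8\,rs+1.5\,rs\le r^2.
\end{align*}
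So $z$ is covered, and \eqref{tight} follows.

\smallskip\noindent\emph{Step 3: the law of a clump.}
Fix $K$. The set $C_n\cap B(c,K\ell)$ has bounded cardinality. By Step 2 and inclusion--exclusion, it suffices to prove
\[
\PP(F\subset H_c)-\PP(F\subset H_c')\to0
\]
for any sets $F=F_n$ with $c\in F\subset C_n\cap B(c,K\ell)$. If $\tau=\infty$, then eventually $F=\{c\}$ and there is nothing to prove. Otherwise, we may assume that $(F-c)/\ell$ converges to a finite set $F_\infty\ni0$, which lies in $T$ by (R1). Then $\PP(F\subset H'_c)\to e^{-w(F_\infty)}$.

Now use the coordinates $y=c+(r+t\ell)v$. By (R2), the image of $n'\mu$ in these coordinates has lower limit at least $\nu_T$ on open sets. By \eqref{mass}, its mass on $\{0<t\le L\}$ is
\[
na\big((r+L\ell)^b-r^b\big)+o(1)\to L,
\]
which is the mass given by $\nu_T$. By the portmanteau theorem, it converges weakly to $\nu_T$ on this set, for every $L$.

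For bounded $t$ and $p$,
\[
\|y-(c+\ell p)\|=r+\ell\big(t-\langle v,p\rangle+O(\ell/r)\big).
\]
So $\bigcup_{z\in F}B(z,r)\setminus B(c,r)$ lies between the two sets $\{0<t\le h_{F_\infty}(v)\pm o(1)\}$. Its $n'\mu$-measure therefore tends to $\int h_{F_\infty}\,d\sigma_T$, which is $w(F_\infty)$ by \eqref{width}. Hence $\PP(F\subset H_c)\to e^{-w(F_\infty)}$ as well.\hfill$\square$

\subsection{Proof of Proposition \ref{general}}
For maximal packings with $\liminf\eps_n/\ell_n>0$, Lemma \ref{key} applies directly. We may thus assume that $\eps_n/\ell_n\to0$ or that $\M$ is a $C^1$ submanifold.

Fix $\eta>0$, and let $C_n^\eta$ be a maximal $\eta\ell_n$-packing of the set $C_n$. In the first case, every point of $\M$ is within $2\eta\ell_n+2\eps_n$ of $C_n^\eta$, so $\#C_n^\eta\ge\cst\,(\eta\ell_n)^{-b}$. In both cases, then, $C^\eta_n$ meets the geometric conditions of Lemma \ref{key}. We have
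\[
D_n(C_n^\eta)\le D_n(C_n)\le D_n(C_n^\eta)+2\eta\ell_n.
\]
By Lemma \ref{size}(i), the limit points of $N_{\ell_n}(C_n^\eta)e^{-\lambda_n}$ lie in $[\rho e^{-2\kappa'\eta},\rho]$. Moreover $na(r_n-2\eta\ell_n)^b=\lambda_n-2\eta+o(1)$.

Apply Lemma \ref{key} along subsequences, with the radii $r_n$ and $r_n-2\eta\ell_n$. All limit points of $\PP(D_n(C_n)\le r_n)$ then lie between $\exp(-\rho e^{2\eta})$ and $\exp(-\rho e^{-2\kappa'\eta})$. Let $\eta\to0$.\hfill$\square$

\subsection{Proof of Theorems \ref{main} and \ref{targets}}
For Theorem \ref{main}, fix $u$ and define $r_n$ by $\lambda_n=\ln N_n+u$. Lemma \ref{size}(iii) gives
\[
N_n\asymp P(C_n,\alpha_n)\asymp\max(\eps_n,\alpha_n)^{-b},
\]
so $\lambda_n\to\infty$ and $\lambda_n=O(\ln n)$.

If $\eps_n\le n^{-1/b}\ln n$, then $\lambda_n\sim\ln n$, and \eqref{scales} holds with $\ell_n=\alpha_n$. If $\eps_n>n^{-1/b}\ln n$, take $\ell_n=r_n/(b\lambda_n)$. Both $\ell_n$ and $\alpha_n$ are then $O(n^{-1/b})=o(\eps_n)$, so $N_{\ell_n}(C_n)\sim\#C_n\sim N_n$ by Lemma \ref{size}(ii). In either case \eqref{rho} holds with $\rho=e^{-u}$, and Proposition \ref{general} concludes.

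For Theorem \ref{targets}, note that $L_n=O(\ln n)$ and $\cst/L_n\le n^{1/b}\ell_n\le\cst$. For $s\le s'$, \eqref{count} gives
\[
P(C,s')\le P(C,s)\le(1+2s'/s)^dP(C,s').
\]
By Lemma \ref{size}(iii), $\ln N_{\ell_n}(C_n)=L_n+O(\ln L_n)$. So \eqref{scales} and \eqref{rho} hold with $\lambda_n=\ln N_{\ell_n}(C_n)+u$, and Proposition \ref{general} applies again.\hfill$\square$

\subsection{Proof of Theorem \ref{regimes}}
Write $\ell=\alpha_n$ and $P_n=\#C_n$.

\subsubsection{Part {\rm(i)}}
If $\tau=\infty$, use Lemma \ref{size}(ii). Suppose $\tau<\infty$ and $\eps>0$, the case $\eps=0$ being trivial. By \V, every center $c$ has a point of $\M$ at a distance in $(2\eps,3\eps]$. By maximality, another center lies within $5\eps$ of $c$. Hence $\theta_\ell(C_n,c)\le1-\frac12e^{-5\kappa\eps/\ell}$, and $\limsup N_n/P_n<1$.

\subsubsection{Part {\rm(ii)}}
Every cell that meets $\M$ has positive mass. Weighting each such cell by the inverse of its mass gives
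\begin{equation}\label{cells}
\ell^bN_\ell(\M)=\int\E\Big[\frac{\ell^b}{\mu(x+\ell Z)}\Big]\mu(dx).
\end{equation}
At a flat point, $\ell^{-b}\mu(x+\ell Z)\to f\Hb(Z\cap T_x)$ almost surely. The number $\chi=\E[1/\Hb(Z\cap T_x)]$ is the mean number of cells per unit volume of the isotropic Poisson hyperplane tessellation induced on $T_x$. With the normalization \eqref{width}, it equals $\omega_b(\kappa/2)^b$ \cite[Section 10.3]{SW}. Fatou's lemma gives $\liminf\ell^bN_\ell(\M)\ge\chi/f$.

Now count only the cells that contain a ball $B(z,s\ell)$ with $z\in\M$. By \eqref{inner}, their expected number is at least $e^{-\kappa's}N_\ell(\M)$. For these cells, the ratio in \eqref{cells} is at most $\cst\,s^{-b}$. Dominated convergence gives $\limsup\ell^bN_\ell(\M)\le e^{\kappa's}\chi/f$. Letting $s\to0$,
\[
N_{\alpha_n}(\M)\sim\frac\chi f\,\alpha_n^{-b}=\gamma_b\,n(\ln n)^{b-1}.
\]

If $\tau=0$, then $N_n\sim N_\ell(\M)$ by Lemma \ref{size}(i). If $\tau=\infty$, then $N_n\le P_n=o(\ell^{-b})$. Finally let $0<\tau<\infty$. The points $x$ with $\dist(x,C_n)>\eps/2$ have mass at least $1-2^{-b}-o(1)$. For such $x$, on the event $Z\subset B(0,\tau/3)$, the cell $x+\ell Z$ misses $C_n$ and has mass at most $\cst\,\ell^b$. This event has positive probability. Counting these cells as in \eqref{cells} gives $N_\ell(\M)-N_n\ge\cst\,\ell^{-b}$.

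\subsubsection{Part {\rm(iii)}}
Put $v_b=\omega_b/\delta_b$. This is the covolume of $\Lambda_b$, by \cite{FT,Via,CKMRV}. We show that $C_n$ looks like $\Lambda_b$ around most centers. For related stability results in Euclidean space, see \cite{BRR}.

Use regular sequences with $r_n=\eps_n$. If $c_n\in C_n$ is regular, then along a subsequence $(C_n-c_n)/\eps_n$ converges locally to a set $\Lambda\ni0$, which we call a \emph{pattern}. By (R3) and \V, we have $\Lambda\subset T$, and every point of $T$ is a limit of points of $(\M-c_n)/\eps_n$. By maximality, every point of $T$ is within distance $2$ of $\Lambda$. The mutual distances in $\Lambda$ are at least $2$.

We will use the following consequence of \eqref{count}.
\begin{quote}
$(*)$ Suppose that functions $g_n\ge0$ on $C_n$ have averages tending to $0$. Then we can discard $o(P_n)$ centers so that $g_n(z_n)\to0$ whenever $z_n\in C_n$ stays within $O(\eps_n)$ of a retained center.
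\end{quote}
Indeed, discard the centers within $K_n\eps_n$ of $\{g_n>\eta_n\}$, where $\eta_n\to0$ and $K_n\to\infty$ slowly enough.

\smallskip\noindent\emph{Step 1.}
We claim that, after discarding $o(P_n)$ centers, every pattern around retained centers has the following property. Its Voronoi cells in $T$ have volume at least $v_b$, and if all of them have volume $v_b$, then it is congruent to $\Lambda_b$.

For $b=1$ this is clear. For $b=2$, each Voronoi cell of a packing of unit discs has area at least $2\sqrt3=v_2$, with equality only for the circumscribed regular hexagon \cite[Chapter III]{FT}. The claim follows.

For $b=8,24$ we adapt the uniqueness argument of \cite[Section 8]{CE}. By \cite{Via,CKMRV}, there is a radial Schwartz function $\Psi$ on $\R^b$ such that
\[
\Psi(0)=1,\qquad\int\Psi=v_b,\qquad\widehat\Psi\ge0,\qquad\Psi(x)\le0\ \text{ for }\|x\|\ge2,
\]
and whose zeros with $\|x\|\ge2$ satisfy $v_b^{-2/b}\|x\|^2\in2\mathbb Z$. We regard $\Psi$ as a function of the norm, and put $\mathcal E(Y)=\sum_{y\ne y'}|\Psi(\|y-y'\|)|$ for finite sets $Y$.

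Let $Y\subset\R^b\cap B(0,K)$ have mutual distances at least $2$. Following \cite{CdCI}, apply the positive definiteness of $\Psi$ to the counting measure of $Y$ minus $v_b^{-1}$ times Lebesgue measure on $B(0,K+\sqrt K)$. As $K\to\infty$, uniformly in $Y$, this gives
\[
0\le\big(\#Y-\mathcal E(Y)\big)-2(1+o(1))\#Y+(1+o(1))\delta_bK^b.
\]
That is, $\#Y+\mathcal E(Y)\le(1+o(1))\delta_bK^b$.

Put $Y_{n,x}=\eps^{-1}(C_n\cap B(x,K\eps))$. Arguing at flat points as in Subsection \ref{proofpacking},
\[
\limsup_n\int\big(\#Y_{n,x}+\mathcal E(Y_{n,x})\big)\,\mu(dx)\le\delta_bK^b+o(K^b).
\]
By \eqref{average} and optimality, the term $\#Y_{n,x}$ alone contributes $\delta_bK^b$ in the limit. A pair of centers $c,z$ with $\|c-z\|\le K_0\eps$ contributes to $\mathcal E(Y_{n,x})$ for all $x\in B(c,(K-K_0)\eps)$. Dividing by $K^b$ and letting $K\to\infty$, we obtain
\[
\frac1{P_n}\sum_{0<\|c-z\|\le K_0\eps}\big|\Psi(\|c-z\|/\eps)\big|\to0
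\]
for every $K_0$, and hence also if $K_0\to\infty$ slowly. By $(*)$, we may assume that all nonzero distances in a pattern $\Lambda$ are zeros of $\Psi$.

The set $v_b^{-1/b}\Lambda$ then has even squared norms and integer inner products, and it spans $T$. So it generates an even lattice, whose covolume is at least $1$. Hence $\Lambda$ lies in a lattice $\mathcal L$ of covolume at least $v_b$. Each Voronoi cell of $\Lambda$ contains a Voronoi cell of $\mathcal L$, so its volume is at least $v_b$. If equality always holds, then $\Lambda=\mathcal L$ and the even lattice is unimodular. For $b=24$ it also has no vector of squared norm $2$. These properties characterize $E_8$ and the Leech lattice \cite{CS}, which proves the claim.

\smallskip\noindent\emph{Step 2.}
Let $m_n(c)$ be $1/(f\eps^b)$ times the mass of the points of $\M$ that are strictly closer to $c$ than to any other center. These sets are disjoint, so the average of $m_n$ is at most $1/(f\eps^bP_n)\to v_b$.

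Suppose that $(z_n-c_n)/\eps_n$ tends to a point $p$ of a pattern, with $z_n\in C_n$. By (R3), $m_n(z_n)$ tends to the volume of the Voronoi cell of $p$. Step 1 and Lemma \ref{select}, with $\Delta_n=0$ on discarded centers, show that the average of $(v_b-m_n)^+$ tends to $0$. Hence so does the average of $|m_n-v_b|$. By $(*)$ and Step 1, after discarding $o(P_n)$ more centers, every pattern is congruent to $\Lambda_b$.

Almost surely, $Z$ is bounded and its boundary misses $\tau\Lambda$. So along a sequence defining such a pattern, $\theta_\ell(C_n,c_n)\to\Theta(\Lambda_b,\tau)$. One more application of Lemma \ref{select}, together with \eqref{IE}, gives $N_n/P_n\to\Theta(\Lambda_b,\tau)$.

\subsubsection{Part {\rm(iv)}}
Both sets $\Lambda$ are periodic, have transitive symmetry groups, and have density $\delta_3$ by Hales' theorem \cite{Hales}. Fix $K$ and $\eta$, and use the construction \eqref{construct}.

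Call $p\in E_i\cap Y$ \emph{inner} if $Y\cap B(p,K(1+\eta)\eps)\subset E_i$. Translations are continuous in $L^1$, so the expected number of points that are not inner is $o(\eps^{-3})$. Some choice of $Y$ therefore has at least $(1-\cst\,\eta)P(\M,\eps)$ inner points. Complete $C'$ to a maximal packing. This adds at most $\cst\,\eta P(\M,\eps)$ centers, and each of them changes $N_\ell$ by at most $1$.

Around the image $c$ of an inner point, $C'$ contains a copy of $\eps(\Lambda\cap B(0,K))$ with distances distorted by at most $(1+\eta)^2$. All its other points are farther than $K\eps$ from $c$. Now $w(F)$ is a continuous function of the mutual distances in $F$. By \eqref{IE2} and \eqref{tail}, $\theta_\ell(C',c)$ is thus as close to $\Theta(\Lambda,\tau)$ as we wish, if we take $K$ large, then $\eta$ small, then $n$ large. A diagonal choice gives the required sequence.

To compare the two constants, take the minimal distance as unit of length, and put $q=e^{-2\kappa\tau}=e^{-\tau/2}$. Deleting the points at distance more than $1.7$ from the origin changes $\Theta$ by $O(q^{1.7})$. In \eqref{IE2}, a set $F$ has weight $q^{V_1(\operatorname{conv}F)}$, so only the sets with $V_1<1.7$ matter.

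In both packings the origin has $12$ neighbors at distance $1$ and $6$ at distance $\sqrt2$, and it belongs to $24$ unit equilateral triangles. The only other points within distance $1.7$ are two points of $\Lambda_{\rm hcp}$, at distance $\sqrt{8/3}$ \cite{CS}. Any other triple has $V_1\ge1+\sqrt2/2>1.7$. A unit regular tetrahedron has $V_1=\frac3\pi(\pi-\arccos\frac13)>1.8$, so monotonicity excludes all larger sets. Therefore
\begin{align*}
\Theta(\Lambda_{\rm fcc},\tau)&=1-6q-3q^{\sqrt2}+8q^{3/2}+O(q^{1.7}),\\
\Theta(\Lambda_{\rm hcp},\tau)&=1-6q-3q^{\sqrt2}+8q^{3/2}-q^{\sqrt{8/3}}+O(q^{1.7}).
\end{align*}
Since $\sqrt{8/3}<1.7$, the difference is positive for large $\tau$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}
(i) Here $\eps_n/\alpha_n\to\infty$, so $N_n\sim\delta_bn/\ln n$. A Taylor expansion gives
\[
na(\alpha_nu+\beta_n)^b=\ln n-\ln\ln n+\ln\delta_b+u+o(1)=\ln N_n+u+o(1).
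\]
Apply Theorem \ref{main}.

(ii) Write $d_H=d_H(\mathbb X_n,\M)$. One direction follows from $0\le d_H-D_n(C_n)\le2\eps_n$. Conversely, suppose that the ratio tends to $0$ in probability. Since $nab\,d_H^{b-1}\alpha_n\to1$ in probability, we get $na(d_H^b-D_n(C_n)^b)\to0$ in probability. Theorem \ref{main}, applied to $C_n$ and to $\M$, forces $N_n\sim N_{\alpha_n}(\M)$. By Theorem \ref{regimes}(ii), $\eps_n/\alpha_n\to0$.\hfill$\square$

\subsection{Proof of Proposition \ref{sharp}}\label{proofsharp}
Choose even integers with $m_1=4$ and $m_{k+1}\ge e^{m_k}$. Put $A_k=(\ln m_k)^{-1/2}$ and
\[
\psi(t)=t+\eta\sum_kA_k\cos(m_kt),\qquad\Gamma(s)=\int_0^se^{i\psi(t)}\,dt.
\]
Since $\psi(t+\pi)=\psi(t)+\pi$, this is a closed curve of length $2\pi$. For small $\eta>0$ it is $C^1$-close to a circle, hence simple. We have $b=1$ and $a=1/\pi$.

Let $\varsigma^2$ be the variance of $\psi$ on an interval $I$ of length $h$. The square of the corresponding chord is $\iint_{I^2}\cos(\psi(t)-\psi(t'))\,dt\,dt'$. So the chord has length $h(1-(\frac12+o(1))\varsigma^2)$ as $h\to0$, uniformly in $I$. If $1/m_k\le h<1/m_{k-1}$, then
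\[
\varsigma\le\cst\,(A_{k-1}m_{k-1}h+A_k)=O\big((\ln(1/h))^{-1/2}\big).
\]
This gives \V\ with $O$ in place of $o$. If $h=m_k^{-1/2+o(1)}$, the $k$th term of $\psi$ dominates, and $\varsigma^2\sim\eta^2A_k^2/2\sim\eta^2/(4\ln(1/h))$. Hence, for $r=m_k^{-1/2+o(1)}$ and uniformly in $x$,
\[
\mu(B(x,r))=\frac r\pi\Big(1+\frac{\eta^2+o(1)}{8\ln(1/r)}\Big).
\]

Take maximal packings with $\eps_n=2\pi(\ln n)/n$, and let $n$ run through the integer parts of $m_k^{1/2}$. By Lemma \ref{size}(ii), $N_n\sim\#C_n\asymp n/\ln n$. The balls of radius $r_n=\pi(\ln N_n+u)/n<\eps_n$ around the centers are disjoint. For the two Poisson processes used in the proof of Lemma \ref{key}, they are empty independently, each with probability $N_n^{-1}e^{-u-\eta^2/8+o(1)}$. Therefore
\[
\PP\big(naD_n(C_n)-\ln N_n\le u\big)\to\exp\big(-e^{-u-\eta^2/8}\big)\ne\exp(-e^{-u})
\]
along this subsequence.\hfill$\square$

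\end{document}
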